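# Instance-Wise Tight CMI-Based Generalization Bounds via Successive Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sefidgaran, Nadjahi and Zaidi bound the generalization error of a learning algorithm by the conditional mutual information (CMI) of a single projected and quantized model. We replace this model by a family of descriptions of increasing precision. The resulting bound contains theirs, with the same constant. One fixed choice of descriptions gives an explicit quantity $\Lambda$, with no distortion term and nothing to optimize, such that every algorithm on every problem satisfies
$$\tfrac1{10}|\mathrm{gen}|\le\Lambda\le2\pi(\mathrm{gen}+2\,\mathrm{opt}).$$
Here $\mathrm{opt}$ is the optimization error for any regularized empirical objective. Thus $\Lambda$ determines, up to universal constants, the generalization error of every regularized empirical risk minimizer and every Gibbs algorithm, for each loss, distribution and sample size. As consequences, CMI-based bounds attain the optimal rates on all convex-Lipschitz-bounded and all strongly convex Lipschitz problems, and their rate for non-convex generalized linear problems improves from $\mathcal O(n^{-1/4})$ to $\mathcal O(n^{-1/2})$. We also obtain an information-constrained version of the distributional Bernoulli theorem of Liu and Zadik.

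## 1 Introduction

Information-theoretic bounds relate the generalization error of an algorithm to what its output reveals about the training data [2, 3]. The CMI framework of Steinke and Zakynthinou [4] measures this through $n$ membership bits, which keeps the information finite.

Finite information need not give an accurate bound. In stochastic convex optimization, standard bounds fail for gradient descent [5] and, on suitable instances, for every accurate learner [6, 7]. Yueksel [8] recently showed that accuracy can force even the loss-difference CMI of Wang and Mao [9] to be of order $n$.

Sefidgaran, Nadjahi and Zaidi [1] answered the examples of [6, 7] by projecting and quantizing the model before measuring its CMI. Their $\mathcal O(n^{-1/2})$ rate uses the fact that the data-dependent part of the loss is linear in the model. For generalized linear losses they obtain $\mathcal O(n^{-1/4})$ and leave the optimal rate open. Stability-scaled bounds [10] and second-moment normalization [8] give other remedies for particular classes. None of these results gives a bound that is accurate on every instance.

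A separate line of work uses several scales. Chained information bounds were developed in [11, 12, 13]. Liu [14, 15] proved an upper bound by a rate-distortion integral truncated at the mutual information, and showed that it is sharp for Gaussian processes. The CMI framework involves Bernoulli processes, whose geometry is different [16]. For these, Liu and Zadik [17] characterized the largest expected value over all couplings with a prescribed index law, using a Cauchy channel. They credit unpublished notes of van Handel, and [18] extends their result to other processes. This characterization has no information constraint. It therefore assigns the same value to an algorithm that ignores the membership bits and to one that overfits them, whenever their outputs have the same law.

In this paper, we construct a CMI-based bound that is valid for all algorithms and comes with a converse on each instance. Our contributions are the following.

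- We prove a multi-resolution bound that contains the main theorem of [1], with the same constant (Theorem 1).
- We derive from it an explicit bound that is within a factor $20\pi$ of the true generalization error of every regularized empirical risk minimizer (ERM) and every Gibbs algorithm. For other algorithms, the only additional slack is a multiple of the optimization error (Theorem 2). No convexity, Lipschitz or boundedness assumption is needed.
- We characterize the largest expected value of a Bernoulli process under both a prescribed index law and an information constraint (Theorem 3).
- We obtain optimal rates on the entire problem classes from which the examples of [5, 7] are drawn, and on generalized linear problems (Theorems 4 and 5).
- We quantify the resolution at which the losses of a model reveal its training set (Corollary 1).

The Cauchy channel, the $\ell_1$ interpolation, and the use of leave-one-coordinate-out estimation errors in our converse come from [17], which builds on Zadik's Gaussian argument [19]. We add three ingredients. The first is a scalar inequality that performs chaining with no loss in the constant. The second is an interpolation inequality for non-convex potentials, which permits an entropic penalty. The third is to use the learning objective itself as the potential.

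## 2 Notation and Background

An algorithm $\mathcal A$ maps $S_n=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to a possibly random $W\in\mathcal W\subseteq\mathbb R^D$. For a loss $\ell(z,w)$, write $\mathcal R(w)=\mathbb E_{Z\sim\mu}\ell(Z,w)$ and $\widehat{\mathcal R}_n(w)=\frac1n\sum_i\ell(Z_i,w)$. The generalization error is
$$\mathrm{gen}(\mu,\mathcal A)=\mathbb E[\mathcal R(W)-\widehat{\mathcal R}_n(W)].$$
Logarithms are natural and spaces are standard Borel. Functions and infima whose expectations we take are assumed measurable. The training and test losses of all models considered are assumed integrable.

A *replica of $\xi$ given $U$* is a variable $\xi'$ such that $\xi$ and $\xi'$ are conditionally i.i.d. given $U$.

### 2.1 The CMI framework

Let $\tilde{\mathbf S}=(Z_{i,j})_{i\in[n],j\in\{0,1\}}$ have i.i.d. entries with law $\mu$. Let $\mathbf J$ be independent and uniform on $\{0,1\}^n$. The algorithm is trained on $(Z_{i,J_i})_{i\in[n]}$. Set
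$$\sigma_i=(-1)^{J_i},\qquad x_i(w)=\ell(Z_{i,1},w)-\ell(Z_{i,0},w),\qquad X=x(W).$$
Then
$$\mathrm{gen}(\mu,\mathcal A)=\tfrac1n\mathbb E\langle\sigma,X\rangle.\tag{1}$$
Superscripts on $\mathsf I$ and $\mathbb E$ indicate conditioning on a fixed value. We write $\mathsf{CMI}(\tilde{\mathbf S})=\mathsf I^{\tilde{\mathbf S}}(W;\mathbf J)$.

Following [1], a *surrogate* consists of an independent random matrix $\Theta\in\mathbb R^{D\times d}$ and a random quantization $\hat W$ of $\Theta^\top W$. It has *distortion at most $\epsilon$* if the expected generalization error of $W$ exceeds that of $\Theta\hat W$ by at most $\epsilon$. Put
$$\hat X=x(\Theta\hat W),\qquad \Delta\ell=\tfrac1n\mathbb E^{\tilde{\mathbf S},\Theta}\|\hat X\|^2,\qquad \hat{\mathsf C}=\mathsf I^{\tilde{\mathbf S},\Theta}(\hat W;\mathbf J).$$
The main result of [1], its Theorem 1, states that every such surrogate satisfies
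$$\mathrm{gen}(\mu,\mathcal A)\le\mathbb E\sqrt{2\,\Delta\ell\;\hat{\mathsf C}/n}+\epsilon.\tag{2}$$

**Definition 1 (CLB and CSL problems).** Suppose $\mathcal W$ is closed and convex, and every $\ell(z,\cdot)$ is convex and $L$-Lipschitz. The problem is *CLB* if $\mathcal W$ lies in the ball of radius $R$ centered at the origin. It is *CSL* if every $\ell(z,\cdot)$ is $\lambda$-strongly convex.

## 3 New CMI-based bounds via successive refinement

The bound (2) multiplies all the information in the surrogate by the full magnitude of its losses. This is wasteful when most of the information concerns small fluctuations. Two ingredients let us charge information at the scale where it appears.

**Refinable descriptions.** Given $(\tilde{\mathbf S},\Theta)$, a *refinable description* is a family of random variables $(U_t)_{t>0}$ such that
$$(\mathbf J,\hat W)-U_t-U_{t'}$$
is a Markov chain whenever $t<t'$. The family may depend on $(\tilde{\mathbf S},\Theta)$. We denote by $\hat X'_t$ a replica of $\hat X$ given $U_t$.

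**Costs.** We measure the remaining uncertainty with a quadratic or a capped cost:
$$\psi_{\rm q}(u)=\frac{u^2}4,\qquad \psi_{\rm c}(u)=\frac{u^2}{1+u^2}.$$

Our general bound is proved in Appendix A.

**Theorem 1.** *For every algorithm, every surrogate with distortion at most $\epsilon$, every refinable description, and each $\psi\in\{\psi_{\rm q},\psi_{\rm c}\}$,*
$$\mathrm{gen}(\mu,\mathcal A)\le\frac1n\,\mathbb E\int_0^\infty\left[\mathsf I^{\tilde{\mathbf S},\Theta}(U_t;\mathbf J)+\sum_{i=1}^n\mathbb E^{\tilde{\mathbf S},\Theta}\,\psi\!\left(\frac{\hat X_i-\hat X'_{t,i}}t\right)\right]dt+\epsilon.\tag{3}$$

To recover (2), take $\psi=\psi_{\rm q}$, let $U_t=\hat W$ for $t<\tau$, and let $U_t$ be constant for $t\ge\tau$. The integral equals $\tau\hat{\mathsf C}+nv/(2\tau)$, where
$$v=\tfrac1n\mathbb E^{\tilde{\mathbf S},\Theta}\big\|\hat X-\mathbb E^{\tilde{\mathbf S},\Theta}\hat X\big\|^2\le\Delta\ell.$$
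Optimizing $\tau$ for each $(\tilde{\mathbf S},\Theta)$ gives (2) with $v$ in place of $\Delta\ell$.

### 3.1 An explicit bound with a matching converse

One description works for all problems, without any surrogate.

**Definition 2 (Integrated CMI).** Let $N$ be an independent vector of $n$ i.i.d. standard Cauchy variables. Define
$$\Lambda(\mu,\mathcal A)=\frac1n\,\mathbb E\int_0^\infty\min\left\{\mathsf I^{\tilde{\mathbf S}}(X;X+tN),\ \mathsf{CMI}(\tilde{\mathbf S})\right\}dt.$$

For a deterministic algorithm, $X$ is a function of $(\tilde{\mathbf S},\mathbf J)$, and the definition reduces to
$$\Lambda(\mu,\mathcal A)=\frac1n\int_0^\infty\mathsf I(\mathbf J;X+tN\mid\tilde{\mathbf S})\,dt.\tag{4}$$

**Definition 3 (Optimization error).** Fix a regularizer $r:\mathcal W\to\mathbb R$, a temperature $\gamma\ge0$ and a distribution $Q$ on $\mathcal W$. For distributions $P$ under which $\widehat{\mathcal R}_n+r$ is integrable, let
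$$F_{S_n}(P)=\mathbb E_P[\widehat{\mathcal R}_n+r]+\gamma D_{KL}(P\|Q).$$
The last term is absent when $\gamma=0$. Set
$$\mathrm{opt}(\mu,\mathcal A)=\mathbb E\Big[F_{S_n}(P_{W|S_n})-\inf_PF_{S_n}(P)\Big],$$
with value $+\infty$ unless $F_{S_n}(P_{W|S_n})$ is almost surely defined and finite.

When $\gamma=0$, this is the usual empirical suboptimality, and it vanishes for regularized ERM under any tie-breaking rule. When $\gamma>0$, it vanishes for the Gibbs algorithm $P_{W|S_n}\propto e^{-(\widehat{\mathcal R}_n+r)/\gamma}Q$, provided its objective is finite.

The next theorem is our main result. It is proved in Appendix C.

**Theorem 2.** *For every loss, distribution $\mu$, sample size $n$, algorithm $\mathcal A$, and choice of $(r,\gamma,Q)$,*
$$\frac1{10}\,|\mathrm{gen}(\mu,\mathcal A)|\ \le\ \Lambda(\mu,\mathcal A)\ \le\ 2\pi\big(\mathrm{gen}(\mu,\mathcal A)+2\,\mathrm{opt}(\mu,\mathcal A)\big).\tag{5}$$
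*In particular, whenever $\mathrm{opt}(\mu,\mathcal A)=0$, as for regularized ERM and Gibbs algorithms,*
$$\frac1{2\pi}\Lambda(\mu,\mathcal A)\le\mathrm{gen}(\mu,\mathcal A)\le10\,\Lambda(\mu,\mathcal A).\tag{6}$$
*Moreover, every algorithm satisfies $\Lambda\le4\pi\mathfrak R_n$, where $\mathfrak R_n=\frac1n\mathbb E\sup_w\sum_i\sigma_i\ell(Z_{i,0},w)$ is the Rademacher complexity of the loss class.*

Some correction to $\mathrm{gen}$ is necessary on the right of (5). For a linear loss, replacing $W$ by $-W$ reverses the sign of $\mathrm{gen}$ and preserves $\Lambda$. The truncation by the CMI is also necessary. As $\gamma\to\infty$, a Gibbs algorithm with bounded loss stops using the data, while the untruncated integral can stay bounded away from zero.

Aminian et al. [20] express the generalization error of the Gibbs algorithm exactly, through the temperature and the symmetrized KL information. Their identity is specific to that algorithm and includes a reverse KL term. The quantity $\Lambda$ uses only Shannon information and bounds the error of every algorithm.

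### 3.2 Optimality and comparison with a single surrogate

Up to a constant, no bound based only on the law of the loss differences and an information budget can improve on Theorem 2.

**Theorem 3.** *Let $\nu$ be a finitely supported law on $\mathbb R^n$, and let $c\ge0$. Let $B(\nu,c)$ be the maximum of $\mathbb E\langle\sigma,X\rangle$ over couplings of a uniform $\sigma\in\{\pm1\}^n$ and $X\sim\nu$ with $\mathsf I(\sigma;X)\le c$. Then*
$$\frac1{2\pi}\int_0^\infty\min\{\mathsf I(X;X+tN),c\}\,dt\ \le\ B(\nu,c)\ \le\ 10\int_0^\infty\min\{\mathsf I(X;X+tN),c\}\,dt.$$

When $c\ge n\log2$, the constraint is inactive, and $B(\nu,c)$ is the quantity characterized in [17, Theorem 2.1]. Theorem 3 covers every budget $c$, and is the Bernoulli counterpart of the Gaussian result in [15].

A comparison with (2) must specify how the distortion is evaluated, because the choice $\hat W=0$, $\epsilon=\mathrm{gen}(\mu,\mathcal A)$ makes (2) an equality. Theorem 1 improves on (2) for each fixed surrogate. We now also compare with the best surrogate when the distortion is bounded by absolute loss differences, as it is in [1] for nonlinear losses. Define
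$$\epsilon_{\rm abs}=\frac1n\sum_{i,j}\mathbb E\big|\ell(Z_{i,j},W)-\ell(Z_{i,j},\Theta\hat W)\big|,\qquad \mathsf B_1=\inf_{\text{surrogates}}\left\{\mathbb E\sqrt{2\Delta\ell\,\hat{\mathsf C}/n}+\epsilon_{\rm abs}\right\}.$$

**Proposition 1.** ***i)*** *Every deterministic algorithm satisfies $\Lambda\le\frac\pi{\sqrt2}\mathsf B_1$.*

***ii)*** *For every $n\ge1024$, there are a CLB problem with $L=R=1$, a distribution and a deterministic algorithm such that*
$$\Lambda\le4\pi n^{-1/2}\qquad\text{and}\qquad\mathsf B_1\ge2^{-11}n^{-1/4}.$$
*The lower bound remains true with $v$ in place of $\Delta\ell$.*

Theorem 3 is proved in Appendix C and Proposition 1 in Appendix D.

## 4 Application to the limitations of classic CMI bounds

The rates in this section are known from stability or Rademacher arguments. The new statement is that a CMI-based bound attains them on whole classes of problems. Proofs are in Appendix E.

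### 4.1 The CLB and CSL classes

Attias et al. [7] ask whether a CMI bound, inserted in the decomposition of the excess risk, can describe the performance of optimal algorithms. Write $\mathrm{exc}=\mathbb E\mathcal R(W)-\inf_w\mathcal R(w)$ and take $r=0$, $\gamma=0$. On any problem, Theorem 2 gives
$$\mathrm{exc}\le\mathrm{gen}+\mathrm{opt}\le10\Lambda+\mathrm{opt}\le20\pi\,\mathrm{gen}+(40\pi+1)\,\mathrm{opt}.$$
Any common rate for the two terms of the decomposition therefore survives when $\mathrm{gen}$ is replaced by $10\Lambda$. For convex problems we can say more.

**Theorem 4.** *Let $b_n=2LR/\sqrt n$ for a CLB problem and $b_n=2L^2/(\lambda n)$ for a CSL problem. In every dimension and for every $\mu$, the following hold.*

***i)*** *Every algorithm satisfies*
$$\tfrac1{10}|\mathrm{gen}|\le\Lambda\le2\pi\big(|\mathrm{gen}|+2\,\mathrm{exc}+2b_n\big).$$

***ii)*** *On a CLB problem, ERM with regularizer $\frac L{R\sqrt n}\|w\|^2$ has $\Lambda\le2\pi LR/\sqrt n$.*

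***iii)*** *On a CSL problem, ERM has $\Lambda\le4\pi L^2/(\lambda n)$.*

The counter-examples of [5, 7] concern algorithms with small excess risk and small generalization error whose CMI bound is large. Part i) shows that no such example exists for $\Lambda$ anywhere in these classes. Part iii) gives order $1/n$ on all CSL problems, whereas [1, Proposition 1] gives order $1/\sqrt n$ on one instance.

### 4.2 Generalized linear problems

Consider losses
$$\ell(z,w)=g(\langle w,\phi(z)\rangle,z)+r(w),$$
where $g$ is $L$-Lipschitz in its first argument, $\|\phi(z)\|\le B$, $\|w\|\le R$, and $r$ is arbitrary.

**Theorem 5.** *For every algorithm, Theorem 1 with $\epsilon=0$ and a Gaussian description yields*
$$\mathrm{gen}(\mu,\mathcal A)\le\frac{\pi\sqrt2\,LB}{\sqrt n}\,\mathbb E\sqrt{\operatorname{tr}\operatorname{Cov}(W\mid\tilde{\mathbf S})}\le\frac{\pi\sqrt2\,LBR}{\sqrt n}.$$

This improves the rate $n^{-1/4}$ obtained in [1] for the same class. By Proposition 1, whose example has a linear loss, a single surrogate with absolute distortion cannot give this improvement. For linear losses, the constant $8$ of [1] also drops to $\pi\sqrt2<4.45$. The spectral estimate in the proof is related to [14, Corollary 3].

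## 5 Memorization

Consider an adversary who knows the supersample and observes the loss differences through noise of scale $t$.

**Corollary 1.** *For every algorithm and every $t>0$,*
$$\mathsf I(\mathbf J;X+tN\mid\tilde{\mathbf S})\le\frac{n\Lambda}t\le\frac{2\pi n}t(\mathrm{gen}+2\,\mathrm{opt}).$$
*The expected fraction of membership bits that can be guessed correctly from $(\tilde{\mathbf S},X+tN)$ is at most $\frac12+\sqrt{\Lambda/(2t)}$.*

For the regularized ERM of Theorem 4, this leakage is $o(n)$ on every CLB problem once $t\gg LR/\sqrt n$. This is compatible with the tracing result of [7], where the adversary sees the model itself. For a particular family of linear predictors, Yueksel [8] determines the worst-case leakage under Gaussian noise at each noise level. Equations (4) and (6) determine the area under the Cauchy leakage curve for every deterministic regularized ERM on every problem: it is $n\cdot\mathrm{gen}$, up to universal constants.

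## 6 Implications and Concluding Remarks

**What the lower bounds on CMI measure.** An accurate model may have to reveal $\Omega(n)$ bits about membership. By (4) and (6), the effect of those bits on the generalization error of a deterministic ERM depends on how much noise they survive. Large CMI and good generalization coexist when the information is confined to fine scales of the loss.

**Concluding remarks.** Our results concern expected errors, and we have not optimized the constants $10$ and $2\pi$. The converse can be loose for an algorithm that is far from minimizing every objective in Definition 3. Like other CMI quantities, $\Lambda$ depends on $\mu$ and may be hard to estimate. High-probability converses and efficient estimators remain open.

## References

[1] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS, 2025.

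[2] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[3] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[4] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[5] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

[6] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.

[7] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024.

[8] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

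[9] Z. Wang, Y. Mao. Tighter information-theoretic generalization bounds from supersamples. ICML, 2023.

[10] Z. Wang, Y. Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. NeurIPS, 2023.

[11] A. R. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[12] H. Hafez-Kolahi, Z. Golgooni, S. Kasaei, M. Soleymani. Conditioning and processing: techniques to improve information-theoretic generalization bounds. NeurIPS, 2020.

[13] R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

[14] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[15] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

[16] W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. Annals of Mathematics, 2014.

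[17] J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

[18] X. Hu, H. Wang, X. Wu. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959, 2026.

[19] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

[20] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS, 2021.

[21] F. Chyzak, F. Nielsen. A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965, 2019.

[22] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

[23] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

# Appendices

- Appendix A proves Theorem 1.
- Appendix B establishes the required properties of the Cauchy channel.
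- Appendix C proves Theorems 2 and 3.
- Appendix D proves Proposition 1.
- Appendix E proves the results of Sections 4 and 5.

## A Proof of Theorem 1

We first record a monotonicity property of replicas. If $\xi-U-V$ is a Markov chain and $f$ is bounded and complex-valued, Jensen's inequality gives
$$\mathbb E\big|\mathbb E[f(\xi)\mid U]\big|^2\ge\mathbb E\big|\mathbb E[f(\xi)\mid V]\big|^2.\tag{7}$$
Let $X'$ be a replica of a real variable $X$ given $U$. Since $(1-\mathrm iu)^{-1}=\int_0^\infty e^{-\omega}e^{\mathrm i\omega u}d\omega$, we have
$$\mathbb E\psi_{\rm c}\Big(\frac{X-X'}s\Big)=1-\int_0^\infty e^{-\omega}\,\mathbb E\big|\mathbb E[e^{\mathrm i\omega X/s}\mid U]\big|^2d\omega.$$
Also, $\mathbb E\psi_{\rm q}((X-X')/s)=\mathbb E\operatorname{Var}(X\mid U)/(2s^2)$. Hence, for both costs, degrading the observation cannot decrease the expected cost. We call this *replica monotonicity*.

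**Lemma 1.** *Let $\sigma$ be a uniform sign and $X$ an integrable real variable. Suppose $(\sigma,X)-U_t-U_{t'}$ is a Markov chain for $t<t'$. Let $a_t=\mathbb E[\sigma\mid U_t]$, and let $(\sigma'_t,X'_t)$ be a replica of $(\sigma,X)$ given $U_t$. For $\psi\in\{\psi_{\rm q},\psi_{\rm c}\}$,*
$$|\mathbb E\sigma X|\le\int_0^\infty\left[\tfrac12\mathbb Ea_t^2+\mathbb E\psi\Big(\frac{X-X'_t}t\Big)\right]dt.$$

*Proof.* By changing the sign of $\sigma$, it suffices to bound $\mathbb E\sigma X$. Put
$$A(t)=\mathbb Ea_t^2=\mathbb E\sigma\sigma'_t,\qquad G(s,t)=\mathbb E\psi\big((X-X'_t)/s\big).$$
The function $A$ is nonincreasing, and $G$ is nondecreasing in $t$. The function $t^2G(t,t)$ is also nondecreasing, so the integrand is measurable. We may assume that the integral is finite. Then $A(t)\to0$ as $t\to\infty$, and $G$ is finite everywhere.

For signs $\sigma,\sigma'$ and $u\in\mathbb R$, define
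$$K_s(\sigma,\sigma',u)=\begin{cases}\dfrac s2\sigma\sigma'+\dfrac{(\sigma-\sigma')u}2-\dfrac{u^2}{4s},&\psi=\psi_{\rm q},\\[3mm]\dfrac s2\operatorname{Re}\dfrac{(\sigma+\mathrm i)(\sigma'-\mathrm i)}{1-\mathrm iu/s}-\dfrac s2,&\psi=\psi_{\rm c}.\end{cases}$$
Let $\Gamma(s,t)=\mathbb EK_s(\sigma,\sigma'_t,X-X'_t)$. We establish four claims.

**Claim i) $K_s\le s/2$.** In the quadratic case this is clear if $\sigma=\sigma'$, and otherwise follows from $|u|-u^2/(4s)\le s$. In the capped case, use $|(\sigma+\mathrm i)(\sigma'-\mathrm i)|=2$.

**Claim ii) $\partial_sK_s\le\frac12\sigma\sigma'+\psi(u/s)$.** Equality holds in the quadratic case. In the capped case,
$$\partial_s\frac s{1-\mathrm iu/s}=1+\frac{u^2}{(s-\mathrm iu)^2}.$$
The last term has modulus $\psi_{\rm c}(u/s)$. The claim follows because $(\sigma+\mathrm i)(\sigma'-\mathrm i)$ has real part $\sigma\sigma'+1$ and modulus $2$.

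**Claim iii) $\Gamma(s,t)$ is nonincreasing in $t$.** In the capped case,
$$\Gamma(s,t)=\frac s2\int_0^\infty e^{-\omega}\,\mathbb E\big|\mathbb E[(\sigma+\mathrm i)e^{\mathrm i\omega X/s}\mid U_t]\big|^2d\omega-\frac s2,$$
and (7) applies. In the quadratic case, with $m_t=\mathbb E[X\mid U_t]$,
$$\Gamma(s,t)=\frac s2\mathbb Ea_t^2+\mathbb E\sigma X-\mathbb Ea_tm_t-\frac1{2s}\mathbb E(X-m_t)^2.$$
For $t<t'$, orthogonality of martingale increments gives
$$\Gamma(s,t)-\Gamma(s,t')=\frac1{2s}\mathbb E\big[s(a_t-a_{t'})-(m_t-m_{t'})\big]^2\ge0.$$

**Claim iv) $\liminf_{t\to\infty}\Gamma(t,t)\ge\mathbb E\sigma X$.** Write $K_s=\frac s2\sigma\sigma'+\frac12(\sigma-\sigma')u-E_s$. Then
$$\Gamma(t,t)=\tfrac t2A(t)+\mathbb E\sigma X-\mathbb Ea_tX-\mathbb EE_t.$$
Since $|a_t|\le1$ and $a_t\to0$ in $L^2$, we have $\mathbb Ea_tX\to0$. It remains to show that $\mathbb EE_t\to0$.

In the quadratic case, $\mathbb EE_t=\int_t^\infty G(s,t)\,ds\le\int_t^\infty G(s,s)\,ds\to0$. In the capped case,
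$$E_t=\tfrac12\big[t(1+\sigma\sigma')+(\sigma-\sigma')u\big]\psi_{\rm c}(u/t).$$
Thus $|E_t|\le\eta_t(|u|)$ for the increasing function $\eta_t(y)=2y\min\{1,y/t\}$. As $X'_t$ has the law of $X$, dominated convergence gives $\mathbb E|E_t|\le2\mathbb E\eta_t(2|X|)\to0$.

Now take $0<t_0<\dots<t_m$. For each $k$,
$$\begin{aligned}\Gamma(t_{k+1},t_{k+1})-\Gamma(t_k,t_k)&\overset{(a)}\le\Gamma(t_{k+1},t_k)-\Gamma(t_k,t_k)\\&\overset{(b)}\le\int_{t_k}^{t_{k+1}}\big[\tfrac12A(t_k)+G(s,s)\big]ds,\end{aligned}$$
where $(a)$ is Claim iii), and $(b)$ uses Claim ii) and $G(s,t_k)\le G(s,s)$. Sum over $k$ and refine the partition. Since $A$ is monotone, we obtain
$$\Gamma(b,b)-\Gamma(a,a)\le\int_a^b\big[\tfrac12A(s)+G(s,s)\big]ds\qquad(0<a<b).$$
Let $a\to0$ and $b\to\infty$, using Claims i) and iv). ∎

If $\sigma$ is uniform on $\{\pm1\}^n$ and $U$ is arbitrary, Pinsker's inequality and independence of the signs give
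$$\frac12\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid U]\big)^2\le\sum_i\mathsf I(\sigma_i;U)\le\mathsf I(\sigma;U).\tag{8}$$
Summing Lemma 1 over the coordinates of an integrable vector $X$ therefore yields
$$|\mathbb E\langle\sigma,X\rangle|\le\int_0^\infty\left[\mathsf I(\sigma;U_t)+\sum_i\mathbb E\psi\Big(\frac{X_i-X'_{t,i}}t\Big)\right]dt.\tag{9}$$
By (1) for the surrogate, $\mathrm{gen}(\mu,\mathcal A)\le\frac1n\mathbb E\langle\sigma,\hat X\rangle+\epsilon$. Applying (9) to $\hat X$ conditionally on $(\tilde{\mathbf S},\Theta)$ proves Theorem 1. ∎

## B The Cauchy channel

In this appendix, $X$ is any integrable random vector in $\mathbb R^n$. Set
$$Y_t=X+tN,\qquad I(t)=\mathsf I(X;Y_t),\qquad\delta_t(u)=\frac{u^2}{4t^2+u^2}=\psi_{\rm c}\Big(\frac u{2t}\Big).$$
Let $Y_{t,-i}$ be $Y_t$ with coordinate $i$ removed. Define
$$\Delta(t)=\sum_i\mathbb E\,\delta_t(X_i-X'_i),$$
where $X'_i$ is a replica of $X_i$ given $Y_{t,-i}$.

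For $s<t$, the law of $(X,Y_t)$ is obtained by adding independent Cauchy noise of scale $t-s$ to $Y_s$. Hence $I$ is nonincreasing and $t^2\Delta(t)$ is nondecreasing. In particular, both are measurable.

Let $p_{t,x}$ be the Cauchy density with center $x$ and scale $t$. We use the identities
$$D_{KL}(p_{t,x}\|p_{t,b})=\log\Big(1+\frac{(x-b)^2}{4t^2}\Big),\qquad\int_0^\infty\log\Big(1+\frac{c^2}{t^2}\Big)dt=\pi|c|.\tag{10}$$
The first is from [21], and the second follows by integration by parts. Comparing the channel output with pure noise gives
$$I(t)\le\sum_i\mathbb E\log\big(1+X_i^2/(4t^2)\big).\tag{11}$$
Thus $I$ is finite and integrable on $(0,\infty)$. Since it is nonincreasing, $tI(t)\to0$ as $t\to\infty$. Monotonicity also gives, for every $c\ge0$,
$$\int_0^\infty\min\{I(t),c\}\,dt=\inf_{\tau>0}\Big\{\tau c+\int_\tau^\infty I(t)\,dt\Big\}.\tag{12}$$

### B.1 Information and estimation error

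Part ii) below is a replica form of [17, Proposition 4.1]. We give a proof by data processing.

**Lemma 2.** *For all $t,\tau>0$:*

***i)*** $\Delta(t)\le4I(t)$;

***ii)*** $\tau I(\tau)+\int_\tau^\infty I(t)\,dt\le2\int_\tau^\infty\Delta(t)\,dt$.

*Proof.* **Part i.** The chain rule and independence of the noise coordinates give
$$I(t)=\sum_i\mathsf I(X,Y_{t,>i};Y_{t,i}\mid Y_{t,<i})\ge\sum_i\mathsf I(X_i;Y_{t,i}\mid Y_{t,-i}).$$
After conditioning on $Y_{t,-i}$, it suffices to treat a scalar input $\xi$ with an independent copy $\xi'$. With $f(u)=u\log u$,
$$\begin{aligned}\mathsf I(\xi;\xi+tN_1)&=\int\big[\mathbb Ef(p_{t,\xi}(y))-f(\mathbb Ep_{t,\xi}(y))\big]dy\\&\overset{(a)}\ge\frac{\pi t}4\,\mathbb E\int(p_{t,\xi}-p_{t,\xi'})^2dy\overset{(b)}=\frac14\mathbb E\delta_t(\xi-\xi').\end{aligned}$$
Step $(a)$ holds because the densities are at most $1/(\pi t)$, so $f''\ge\pi t$ on their range. Step $(b)$ uses the convolution identity $\int p_{t,x}p_{t,x'}=p_{2t,0}(x-x')$.

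**Part ii.** Fix $s<t$ and an integrable scalar input $\xi$. Let $q_t$ be the density of $\xi+tN_1$. For every $b\in\mathbb R$,
$$\mathsf I(\xi;\xi+tN_1)=\mathbb ED_{KL}(p_{t,\xi}\|p_{t,b})-D_{KL}(q_t\|p_{t,b}).$$
By data processing, $D_{KL}(q_s\|p_{s,b})\ge D_{KL}(q_t\|p_{t,b})$. Therefore
$$\mathsf I(\xi;\xi+sN_1)-\mathsf I(\xi;\xi+tN_1)\le\mathbb E\log\frac{1+(\xi-b)^2/(4s^2)}{1+(\xi-b)^2/(4t^2)}\le\Big(\frac{t^2}{s^2}-1\Big)\mathbb E\delta_t(\xi-b).$$
By averaging over $b$, we may replace $b$ with an independent copy $\xi'$.

For the vector channel, increase the noise from $s$ to $t$ one coordinate at a time. At step $i$, let $H_i=(Y_{t,<i},Y_{s,>i})$. The information lost is
$$\mathsf I(X_i;Y_{s,i}\mid H_i)-\mathsf I(X_i;Y_{t,i}\mid H_i).$$
Apply the scalar inequality given $H_i$. Since $Y_{t,-i}$ is a degraded version of $H_i$, replica monotonicity and summation give
$$0\le I(s)-I(t)\le(t^2/s^2-1)\Delta(t).$$
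As $\Delta\le n$, the function $I$ is locally Lipschitz on $(0,\infty)$. Letting $s\uparrow t$ gives $-tI'(t)\le2\Delta(t)$ almost everywhere. Integrate by parts over $[\tau,\infty)$ and use $tI(t)\to0$. ∎

### B.2 Interpolation without convexity

The following potential is that of [17, Section 3], where $M$ is the distance to a convex set. The two-point estimate in our proof removes the need for convexity.

**Lemma 3.** *Let $M:\mathbb R^n\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_1$, with $M(y)-\|y\|_1$ bounded. Put $\Phi(t)=\mathbb E[t\|N\|_1-M(Y_t)]$. Then, for $0\le\tau<T$,*
$$\Phi(T)-\Phi(\tau)\ge\frac1\pi\int_\tau^T\Delta(t)\,dt.$$

*Proof.* The variable $t\|N\|_1-M(Y_t)$ is bounded in absolute value by $\|X\|_1$ plus a constant, so $\Phi$ is finite.

By Rademacher's theorem, $M$ is differentiable almost everywhere. Choose a Borel version $(g_1,\dots,g_n)$ of its gradient with $|g_i|\le1$. Each $Y_t$ with $t>0$ has a density. By Fubini's theorem, the Lipschitz path $t\mapsto t\|N\|_1-M(Y_t)$ therefore almost surely has derivative $\sum_i(|N_i|-N_ig_i(Y_t))$ for almost every $t$. These summands are nonnegative, so Tonelli's theorem gives
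$$\Phi(T)-\Phi(\tau)=\int_\tau^T\sum_i\mathbb E\big[|N_i|-N_ig_i(Y_t)\big]dt.\tag{13}$$

Fix $t$ and $i$, and condition on $Y_{t,-i}$. Then $g_i$ becomes a function $g:\mathbb R\to[-1,1]$, and $N_i$ remains a standard Cauchy variable independent of $X_i$. Given also $X_i=x$, the summand has expectation
$$e(x)=\frac1\pi\int\frac{|y-x|-(y-x)g(y)}{t^2+(y-x)^2}\,dy.$$
Let $x<x'$ and $k(u)=u/(t^2+u^2)$. Keeping only $y\in(x,x')$, we get
$$\begin{aligned}e(x)+e(x')&\ge\frac1\pi\int_x^{x'}\big[k(y-x)(1-g(y))+k(x'-y)(1+g(y))\big]dy\\&\ge\frac2\pi\int_x^{x'}\min\{k(y-x),k(x'-y)\}\,dy\\&\overset{(a)}\ge\frac2\pi\int_x^{x'}\frac{\min\{y-x,x'-y\}}{t^2+(x'-x)^2/4}\,dy=\frac2\pi\delta_t(x-x').\end{aligned}$$
For $(a)$, note that when $0<u\le u'$, both $k(u)$ and $k(u')$ are at least $u/(t^2+uu')$, and $uu'\le(u+u')^2/4$.

Draw $x$ and $x'$ independently from the conditional law of $X_i$, and then average over $Y_{t,-i}$. The $i$th expectation in (13) is at least $\frac1\pi\mathbb E\delta_t(X_i-X'_i)$. ∎

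### B.3 A variational inequality

**Lemma 4.** *Let $W\sim P_W$, and let $x:\mathcal W\to\mathbb R^n$ and $h:\mathcal W\to\mathbb R$ be $P_W$-integrable. Put $X=x(W)$. Let $\kappa\ge0$ and $Q$ satisfy $\kappa D_{KL}(P_W\|Q)<\infty$, with the convention $0\cdot\infty=0$. For $e\in\{\pm1\}^n$, define*
$$\varphi(e)=\sup_P\big\{\mathbb E_P[\langle e,x\rangle-h]-\kappa D_{KL}(P\|Q)\big\},$$
*where $P$ ranges over laws under which $x$ and $h$ are integrable. Then, for uniform $\sigma$,*
$$\frac1{2\pi}\int_{2\pi\kappa}^\infty I(t)\,dt\le\mathbb E\varphi(\sigma)+\mathbb Eh(W)+\kappa D_{KL}(P_W\|Q).$$

*Proof.* We may assume that $\varphi$ is finite. Over the same class of laws, define
$$M(y)=\inf_P\big\{\mathbb E_P[\|y-x\|_1+h]+\kappa D_{KL}(P\|Q)\big\}.$$
Since $\|y-x\|_1\ge\langle e,y-x\rangle$, we have
$$M(y)\ge\langle e,y\rangle-\varphi(e)\qquad\text{for all }e\in\{\pm1\}^n.\tag{14}$$
Together with the choice $P=P_W$, this shows that $M(y)-\|y\|_1$ is bounded. As a finite-valued infimum of 1-Lipschitz functions, $M$ is 1-Lipschitz. Lemma 3 therefore applies.

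**The upper endpoint.** Take $e=\operatorname{sign}N$ in (14). This vector is uniform and independent of $X$, so for every $T$,
$$\Phi(T)\le\mathbb E\big[\varphi(\operatorname{sign}N)-\langle\operatorname{sign}N,X\rangle\big]=\mathbb E\varphi(\sigma).$$

**The lower endpoint.** In the definition of $M(Y_\tau)$, choose the posterior $P=P_{W|Y_\tau}$. With the integrable variable $V=\|Y_\tau-X\|_1-\|Y_\tau\|_1$, this gives
$$M(Y_\tau)-\tau\|N\|_1\le\mathbb E[V\mid Y_\tau]-V+\mathbb E[h(W)\mid Y_\tau]+\kappa D_{KL}(P_{W|Y_\tau}\|Q).$$
Taking expectations, we obtain
$$-\Phi(\tau)\le\mathbb Eh(W)+\kappa D_{KL}(P_W\|Q)+\kappa I(\tau).$$

Combining the endpoints with Lemmas 2 and 3 yields
$$\tau I(\tau)+\int_\tau^\infty I(t)\,dt\le2\pi\big[\mathbb E\varphi(\sigma)+\mathbb Eh(W)+\kappa D_{KL}(P_W\|Q)\big]+2\pi\kappa I(\tau).$$
If $\kappa>0$, take $\tau=2\pi\kappa$, so that the terms in $I(\tau)$ cancel. If $\kappa=0$, let $\tau\downarrow0$. ∎

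## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Fix $\tilde{\mathbf S}$. All expectations and information quantities are conditional on it until we average.

**The first inequality of (5).** Let $(C_t)_{t\ge0}$ be an independent process whose coordinates are independent standard Cauchy processes. Thus $C_t$ has the law of $tN$. For $\tau>0$, set
$$U_t=X\quad(t<2\tau),\qquad U_t=X+C_{t/2}\quad(t\ge2\tau).$$
This description is refinable. Apply (9) with $\psi_{\rm c}$.

For $t<2\tau$, the integrand is $\mathsf I(\sigma;X)$. For $t\ge2\tau$, its information term is at most $I(t/2)$ by data processing. Its cost term is at most $\Delta(t/2)\le4I(t/2)$ by replica monotonicity and Lemma 2. Hence
$$|\mathbb E\langle\sigma,X\rangle|\le2\tau\,\mathsf I(\sigma;X)+10\int_\tau^\infty I(t)\,dt.$$
By (12),
$$|\mathbb E\langle\sigma,X\rangle|\le10\int_0^\infty\min\{I(t),\mathsf I(\sigma;X)\}\,dt.\tag{15}$$
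Use $\mathsf I(\sigma;X)\le\mathsf{CMI}(\tilde{\mathbf S})$, average over $\tilde{\mathbf S}$, and apply (1).

**The second inequality of (5).** Assume $\mathrm{opt}<\infty$. Set
$$h(w)=\sum_{i,j}\ell(Z_{i,j},w)+2n\,r(w),\qquad\kappa=2n\gamma.$$
Neither depends on $\mathbf J$, and
$$2n\big(\widehat{\mathcal R}_n(w)+r(w)\big)=h(w)-\langle\sigma,x(w)\rangle.$$
The conditional law $P_W$ is a mixture of the $2^n$ laws $P_{W|\mathbf J}$. For almost every supersample, each has a finite objective and integrable losses. The hypotheses of Lemma 4 therefore hold.

The last display implies $2n\inf_PF_{S_n}(P)\le-\varphi(\sigma)$. Also,
$$\mathbb ED_{KL}(P_{W|\mathbf J}\|Q)=\mathsf{CMI}(\tilde{\mathbf S})+D_{KL}(P_W\|Q).$$
Writing $\mathrm{opt}(\tilde{\mathbf S})$ for the conditional optimization error, we get
$$\begin{aligned}\mathbb E\langle\sigma,X\rangle+2n\,\mathrm{opt}(\tilde{\mathbf S})&\ge\kappa\,\mathsf{CMI}(\tilde{\mathbf S})+\mathbb E\varphi(\sigma)+\mathbb Eh(W)+\kappa D_{KL}(P_W\|Q)\\&\overset{(a)}\ge\frac1{2\pi}\left[2\pi\kappa\,\mathsf{CMI}(\tilde{\mathbf S})+\int_{2\pi\kappa}^\infty I(t)\,dt\right]\\&\ge\frac1{2\pi}\int_0^\infty\min\{I(t),\mathsf{CMI}(\tilde{\mathbf S})\}\,dt,\end{aligned}$$
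where $(a)$ is Lemma 4. Averaging and dividing by $n$ proves (5), and (6) follows.

**The Rademacher bound.** Lemma 4 with $h=0$ and $\kappa=0$ gives
$$\int_0^\infty I(t)\,dt\le2\pi\,\mathbb E\sup_w\langle\sigma,x(w)\rangle.$$
Split the supremum between the two columns of the supersample and average. By symmetry of $\sigma$, we obtain $\Lambda\le4\pi\mathfrak R_n$. ∎

### C.2 Proof of Theorem 3

The upper bound is (15), whose proof applies to any coupling.

For the lower bound, represent a coupling by distributions $(P_e)_{e\in\{\pm1\}^n}$ on the support of $\nu$. The constraints are $\mathbb EP_\sigma=\nu$ and $\mathbb ED_{KL}(P_\sigma\|\nu)\le c$. Introducing a function $h$ and a number $\kappa\ge0$ as multipliers gives
$$B(\nu,c)=\max_{(P_e)}\inf_{h,\kappa\ge0}\Big\{\mathbb E_\sigma\big[\mathbb E_{x\sim P_\sigma}(\langle\sigma,x\rangle-h(x))-\kappa D_{KL}(P_\sigma\|\nu)\big]+\mathbb E_\nu h+\kappa c\Big\}.$$
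The expression in braces is continuous and concave in $(P_e)$, which ranges over a compact convex set. It is affine in the finite-dimensional variable $(h,\kappa)$. Under these conditions, Sion's minimax theorem [22] allows the maximum and infimum to be exchanged. Lemma 4 with $Q=P_W=\nu$ and $x(w)=w$ then gives
$$B(\nu,c)=\inf_{h,\kappa\ge0}\{\mathbb E\varphi(\sigma)+\mathbb E_\nu h+\kappa c\}\ge\frac1{2\pi}\inf_{\tau\ge0}\Big\{\tau c+\int_\tau^\infty I(t)\,dt\Big\}.$$
Apply (12). ∎

## D Proof of Proposition 1

### D.1 Part i

Fix a surrogate, condition on $(\tilde{\mathbf S},\Theta)$, and put $E=X-\hat X$. Since the algorithm is deterministic, (10) gives
$$I(t)=\mathsf I(\mathbf J;Y_t)\le\hat{\mathsf C}+\mathsf I(X;Y_t\mid\hat W)\le\hat{\mathsf C}+\sum_i\mathbb E\log\Big(1+\frac{E_i^2}{4t^2}\Big).$$
From (11) and $X_i^2\le2\hat X_i^2+2E_i^2$, we also have
$$I(t)\le\frac{n\Delta\ell}{2t^2}+\sum_i\mathbb E\log\Big(1+\frac{E_i^2}{2t^2}\Big).$$
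Use the first estimate for $t<\tau$ and the second for $t\ge\tau$. By (10),
$$\int_0^\infty I(t)\,dt\le\tau\hat{\mathsf C}+\frac{n\Delta\ell}{2\tau}+\frac\pi{\sqrt2}\mathbb E\|E\|_1.$$
Optimize $\tau$ and average. The claim follows because $\mathbb E\|X-\hat X\|_1\le n\epsilon_{\rm abs}$. ∎

### D.2 Part ii

Let $k=\lceil\sqrt n\rceil$ and $\ell(z,w)=-\langle w,z\rangle$ on $\mathbb R^{1+k}$. Let $Z=(\alpha,\zeta)/\sqrt2$, where $\alpha$ is a uniform sign and $\zeta$ is independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$.

Let $\beta$ be the product of the training values of $\alpha$. Let $T$ and $T'$ be the sums of the training and ghost values of $\zeta$. Put $s=\operatorname{sign}T$, with $\operatorname{sign}0=1$. The algorithm returns the unit vector
$$W=(\beta,s/\sqrt k)/\sqrt2.$$
On the unit ball, $\mathfrak R_n=\frac1n\mathbb E\|\sum_i\sigma_iZ_{i,0}\|\le n^{-1/2}$. Theorem 2 gives $\Lambda\le4\pi/\sqrt n$.

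Fix any surrogate. If $\epsilon_{\rm abs}>2^{-10}/\sqrt k$, then $\epsilon_{\rm abs}\ge2^{-11}n^{-1/4}$ and we are done. Assume from now on that $\epsilon_{\rm abs}\le2^{-10}/\sqrt k$.

**Bound on the variance.** Let $m$ be the number of pairs with $\alpha_{i,0}\ne\alpha_{i,1}$. Define the event
$$\mathcal E=\Big\{m\ge n/4,\quad\tfrac1n\mathbb E^{\tilde{\mathbf S},\Theta}\|X-\hat X\|_1\le\tfrac1{16}\Big\}.$$
Chebyshev's and Markov's inequalities give $\mathbb P(\mathcal E^c)\le4/n+16\epsilon_{\rm abs}\le1/128$.

On $\mathcal E$, the sign $\beta$ is conditionally uniform. For each of the $m$ pairs, $X_i$ is within $1/\sqrt k\le1/2$ of $\alpha_{i,0}\beta$. Its conditional expected distance from any constant is thus at least $1/2$. Taking $c=\mathbb E^{\tilde{\mathbf S},\Theta}\hat X$, we find on $\mathcal E$ that
$$\sqrt v\ge\tfrac1n\mathbb E^{\tilde{\mathbf S},\Theta}\|\hat X-c\|_1\ge\frac m{2n}-\frac1{16}\ge\frac1{16}.$$

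**Bound on the CMI.** Let $b$ be the sign vector of the last $k$ coordinates of $\Theta\hat W$, and let $p=\frac1k\sum_j\mathbb P(b_j\ne s_j)$. For a fresh sample $Z$, Jensen's inequality in $\alpha$ gives
$$\epsilon_{\rm abs}\ge\mathbb E|\langle W-\Theta\hat W,Z\rangle|\ge\frac p{2\sqrt k}.$$
Hence $p\le2^{-9}$.

We have $\mathbb ET_j^2=n/k$ and $\mathbb ET_j^4\le4(n/k)^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\frac12\sqrt{n/k}$, so $\mathbb E\langle s,T-T'\rangle\ge\frac12\sqrt{nk}$. Moreover, $\mathbb E\|T-T'\|^2=2n$ and $\mathbb E\|b-s\|^2=4kp$. Two applications of Cauchy–Schwarz yield
$$\mathbb E\big[\langle b,T-T'\rangle\mathbf 1_{\mathcal E}\big]\ge\sqrt{nk}\Big(\tfrac12-\sqrt{8p}-\sqrt{2\mathbb P(\mathcal E^c)}\Big)\ge\tfrac14\sqrt{nk}.$$
On the other hand, $\langle b,T-T'\rangle=\sum_i\sigma_i\langle b,\zeta_{i,0}-\zeta_{i,1}\rangle$. Given $(\tilde{\mathbf S},\Theta)$, these coefficients are functions of $\hat W$ and have absolute value at most $2$. By (8) and Cauchy–Schwarz,
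$$\mathbb E^{\tilde{\mathbf S},\Theta}\langle b,T-T'\rangle\le\sqrt{8n\hat{\mathsf C}}.$$
Therefore $\mathbb E[\hat{\mathsf C}^{1/2}\mathbf 1_{\mathcal E}]\ge\sqrt k/(4\sqrt8)$. Together with the variance bound, this gives
$$\mathbb E\sqrt{2v\hat{\mathsf C}/n}\ge\frac1{128}\sqrt{k/n}\ge2^{-7}n^{-1/4}.$$
Since $v\le\Delta\ell$, both assertions follow. ∎

## E Proofs of Sections 4 and 5

### E.1 Proof of Theorem 4

We recall the stability argument of [23]. Suppose that the empirical objective, possibly after adding a fixed regularizer, is $\lambda$-strongly convex. Let $w$ and $w'$ be its minimizers on two datasets that differ in one point. Adding the two strong-convexity inequalities gives
$$\lambda\|w-w'\|^2\le\frac{2L}n\|w-w'\|.$$
Replacing one point thus changes every loss by at most $2L^2/(\lambda n)$. Exchanging a training point with a ghost point shows that the minimizer has $\mathrm{gen}\le2L^2/(\lambda n)$.

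For a CSL problem, this estimate and (6) prove iii). They also give $\mathbb E\inf_w\widehat{\mathcal R}_n(w)\ge\inf_w\mathcal R(w)-b_n$.

For a CLB problem, use the regularizer $\frac\lambda2\|w\|^2$ with $\lambda=2L/(R\sqrt n)$. The minimizer $W_\lambda$ has $\mathrm{gen}\le LR/\sqrt n$, and (6) proves ii). Furthermore,
$$\mathbb E\inf_w\widehat{\mathcal R}_n(w)\ge\mathbb E\widehat{\mathcal R}_n(W_\lambda)-\frac{\lambda R^2}2\ge\inf_w\mathcal R(w)-b_n.$$

Now consider an arbitrary algorithm in either class, and take $r=0$, $\gamma=0$ in Definition 3. Then
$$\mathrm{opt}=\mathbb E\mathcal R(W)-\mathrm{gen}-\mathbb E\inf_w\widehat{\mathcal R}_n(w)\le\mathrm{exc}-\mathrm{gen}+b_n.$$
Substituting in (5) proves i). ∎

### E.2 Proof of Theorem 5

Use the identity surrogate and fix $\tilde{\mathbf S}$. Let $F$ be the $2n\times D$ matrix with rows $\phi(Z_{i,j})^\top$. Put $V=FW$ and $\Sigma=\operatorname{Cov}(W\mid\tilde{\mathbf S})$. Let $\rho_1,\rho_2,\dots$ be the singular values of $F\Sigma^{1/2}$. With an independent standard Brownian motion $G$ in $\mathbb R^{2n}$, take
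$$U_t=V+G_{t^2}/L.$$

**Bound on the information.** Data processing and the Gaussian maximum-entropy inequality give
$$\mathsf I(U_t;\mathbf J)\le\mathsf I(U_t;V)\le\frac12\sum_k\log\Big(1+\frac{L^2\rho_k^2}{t^2}\Big).$$

**Bound on the cost.** The regularizer cancels in $X$, so $X$ is a $\sqrt2L$-Lipschitz function of $V$. Hence
$$\sum_i\mathbb E\psi_{\rm q}\Big(\frac{X_i-X'_{t,i}}t\Big)\le\frac{L^2}{t^2}\mathbb E\big\|V-\mathbb E[V\mid U_t]\big\|^2\le\sum_k\frac{L^2\rho_k^2}{t^2+L^2\rho_k^2}.$$
The last step compares the conditional mean with the best affine estimator.

Each of the two bounds integrates over $t$ to $\frac\pi2L\sum_k\rho_k$. Finally,
$$\sum_k\rho_k\le\|F\|_{\rm F}\|\Sigma^{1/2}\|_{\rm F}\le B\sqrt{2n\operatorname{tr}\Sigma},\qquad\operatorname{tr}\Sigma\le R^2.$$
Theorem 1 gives the result. ∎

### E.3 Proof of Corollary 1

By data processing, $\mathsf I^{\tilde{\mathbf S}}(\mathbf J;X+tN)$ is at most the integrand of Definition 2 at $t$. That integrand is nonincreasing, so its value at $t$ is at most $1/t$ times its integral. Averaging and applying (5) proves the information bound.

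Put $a_i=\mathbb E[\sigma_i\mid\tilde{\mathbf S},X+tN]$. The best guess of $J_i$ succeeds with probability $\frac12+\frac12\mathbb E|a_i|$. By (8), $\sum_i\mathbb Ea_i^2\le2n\Lambda/t$. Cauchy–Schwarz then gives
$$\frac1n\sum_i\Big(\frac12+\frac12\mathbb E|a_i|\Big)\le\frac12+\sqrt{\frac\Lambda{2t}}.\qquad∎$$
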